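# LIMITS OF DRAFT–VERIFY PIPELINE SCHEDULING: NO APPROXIMATION SCHEME FOR THE PREEMPTIVE TWO-MACHINE JOB SHOP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cloud–edge speculative decoding, an edge node drafts for one request while the server verifies another. Recent queue-aware schedulers for this closed loop are compared with a reference that acts on the scheduler's own trajectory. This leaves open whether any efficient scheduler can approach the best achievable wall-clock throughput. We prove that none can, unless NP has deterministic algorithms running in time $\nu^{O(\log^*\nu)}$ on inputs of length $\nu$. A constant fraction of throughput is lost even when the whole workload is known, every verification takes one time unit, every draft takes $1/2$, $1$ or $2$ units, and preemption is free. Hence the preemptive two-machine job shop has no polynomial-time approximation scheme, which settles the case left open by Mastrolilli and Svensson. The proof compresses a large alphabet to two letters in a way that withstands arbitrary interleaving of requests. For the nonpreemptive two-machine problem, the same method excludes an approximation scheme assuming only $\mathrm P\ne\mathrm{NP}$. It also shows that even quasi-polynomial time cannot improve the trivial ratio 2, unless NP has quasi-polynomial algorithms.

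## 1 INTRODUCTION

Speculative decoding generates text by alternating between a small draft model and a large target model that verifies the drafts (Leviathan et al., 2023; Chen et al., 2023). When the models run on different devices, a single request leaves one device idle at all times. Serving systems recover this capacity by pipelining several requests. The resulting system is a closed loop, because a request cannot draft again until its previous block has been verified.

Anonymous (2027) formalize this system and propose Speculative Decoding Pipeline Scheduling (SDPS). They bound its backlog, its exposure-to-completion latency, and its loss against a *statewise* reference evaluated along the trajectory of SDPS. They point out that this reference is not an executable scheduler, and they leave policy regret and global wall-clock optimality unresolved.

We study this remaining question: *can an efficient scheduler come close to the best executable schedule of a draft–verify pipeline?* Already at one edge node, the pipeline is a job shop with two machines and many operations per job. Whether that problem has a polynomial-time approximation scheme (PTAS) under preemption was itself open. The best known ratio is about $1.45$ (Bansal et al., 2006), and the known impossibility proof needs three machines (Mastrolilli & Svensson, 2011).

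A negative answer must overcome three difficulties. First, there are *only two resources*, so a block carries almost no information that could identify a variable or a constraint. Second, *requests can pool their work*: many unrelated requests may each advance slightly and together fill a gap intended for another. Third, *preemption removes packing obstacles*, since any operation can be split across gaps.

We address these difficulties through an intermediate problem about matching words. Our contributions are as follows:

- **No approximation scheme under preemption.** It is hard to distinguish workloads that keep the verifier continuously busy from workloads on which every preemptive schedule loses a constant fraction of throughput (Theorem 1).
- **Linear policy regret.** Every polynomial-time scheduler has linear worst-case policy regret, even with known and equal yields and zero statewise gap (Corollary 2).
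- **NP-hardness without preemption.** The nonpreemptive two-machine job shop has no PTAS unless $\mathrm P=\mathrm{NP}$ (Theorem 2). Earlier work needed a quasi-polynomial reduction.
- **Limits beyond polynomial time.** An almost polynomial reduction from satisfiability gives the nonpreemptive gap $2-\epsilon$. The ratio attained by every non-idling rule therefore remains optimal for far larger running times (Theorem 3).

## 2 Related Work

**Closed-loop serving and bandits.** We use the system model of Anonymous (2027). Blocking bandits also model availability that depends on past service (Basu et al., 2019; Atsidakou et al., 2021). There, blocked arms recover in parallel. Requests on an edge node instead compete for one drafter, and our lower bounds come from this competition.

**Job shops with few machines.** The approximability of job shops is among the open problems of Schuurman & Woeginger (1999). Ratios below $5/4$ are NP-hard when the number of machines is part of the input (Williamson et al., 1997). A PTAS exists when both the number of machines and the number of operations per job are fixed (Jansen et al., 2003). Two machines with alternating operations of equal length can be scheduled optimally (Hefetz & Adiri, 1982).

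For two machines with preemption, Sevastianov & Woeginger (1998) obtained ratio $3/2$. Anderson et al. (2001) bounded the makespan by the largest machine load plus half the longest job, and Bansal et al. (2006) obtained a ratio below $1.45$; Kimbrel (2005) surveys this work. The closest result to ours is by Mastrolilli & Svensson (2011). Assuming that NP has no quasi-polynomial algorithms, they exclude a PTAS for two machines without preemption and for three machines with preemption.

**Techniques.** Matching short binary words into a long one appears, as an algorithmic tool, in Bansal et al. (2006). Exact recognition of shuffles is NP-complete (Warmuth & Haussler, 1984). Separating jobs by their frequency of alternation is due to Feige & Scheideler (2002) and Mastrolilli & Svensson (2011). Our compression uses the polynomial set systems of Kautz & Singleton (1964), iterated in the manner of Linial (1992). The new ingredient is that compression preserves a matching gap under interleaving. This leaves only constantly many frequencies, which two machines can enforce.

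## 3 System Model and Problem Formulation

**System Architecture and Workloads.** There are $N$ edge nodes, each with one drafter, and a verifier with $K_{\max}$ channels. A node occupies at most one channel at a time. A *workload* assigns finitely many requests to each node, all available at time zero. A request is a sequence of blocks, each with a drafting time $d>0$ and a verification time $v>0$.

Each block is drafted and then verified, and the next block of the request can start only afterwards. A drafter or channel processes one operation at a time. Network delays are zero. The scheduler knows the workload and controls both drafting and verification.

**Native and Preemptive Schedules.** A schedule is *native* if it is nonpreemptive and follows the dispatch protocol of Anonymous (2027). Each node's blocks are verified in upload order, and a new group of as many queue heads as possible is dispatched whenever the verifier is free and work is pending. A block's *exposure-to-completion latency* runs from the time it reaches the head of its queue to the end of its verification.

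A *preemptive* schedule may interrupt operations finitely often, and need not follow this protocol.

**Scheduling Objectives.** The *makespan* is the time at which the last block is verified. For $N=1$, minimizing it is an instance of the two-machine job shop $J2\,\|\,C_{\max}$, or of $J2\,|\,\mathrm{pmtn}\,|\,C_{\max}$ if preemption is allowed.

Suppose that every block has the same known yield $\mu>0$. Let $Y^\pi(\tau)$ be the number of blocks that scheduler $\pi$ verifies by time $\tau$. Its *policy regret* is

$$\mathrm{PReg}^\pi(\tau)=\mu\Big(\max_{\pi'\text{ native}}Y^{\pi'}(\tau)-Y^\pi(\tau)\Big).\tag{1}$$

The comparator in (1) generates its own trajectory.

## 4 The Anchor–Client Reduction

**Overview and design rationale.** A long request, the *anchor*, leaves a pattern of idle periods on the two devices. Other requests, the *clients*, must fill that pattern. We first encode satisfiability by patterns over a large alphabet. We then shrink the alphabet, and finally translate letters into drafting times.

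**Word Systems.** A *word system* $I$ consists of $k$ anchor words and $n$ client words, all nonempty, of total length $|I|$. It is *balanced* if $k=1$ and each letter occurs equally often in the anchor and in the clients together.

An *execution* processes every word from left to right, spending one time unit on each letter, with finitely many interruptions. At most one anchor and at most one client run at any time. A time is *matched* if an anchor and a client are running on equal letters.

A *pairing* is a sequence of pairs, each consisting of an anchor position and a client position with equal letters. Within every word, the positions used must increase strictly along the sequence. Define

$$\mathrm{val}(I)=\frac{2\sup\{\text{matched time}\}}{|I|},\qquad \mathrm{pair}(I)=\frac{2\max\{\text{length of a pairing}\}}{|I|}.\tag{2}$$

Then $\mathrm{pair}(I)\le\mathrm{val}(I)\le1$. We call $I$ *perfect* if $\mathrm{pair}(I)=1$. Satisfiable formulas will give large $\mathrm{pair}(I)$, and unsatisfiable ones will give small $\mathrm{val}(I)$.

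> **Algorithm 1: From a formula to a pipeline workload**
>
> 1. Build a balanced word system with one letter per variable and per clause.
> 2. While the alphabet is large, replace each letter by $n$ copies of the graph of a low-degree polynomial.
> 3. Replace each remaining letter $a\in\{1,\dots,A\}$ by $(0^{B^a}1^{B^a})^{B^{A-a}}$, where $B=\Theta(n)$.
> 4. Replace each bit by $R$ blocks. Bit 0 has drafting time 1. Bit 1 has drafting time 2 in the anchor and $1/2$ in a client. Add one filler request whose drafts all take $1/2$.

In Step 2, each client can gain about one period of spurious matches at a boundary between encoded letters. Repeating every codeword $n$ times limits the combined gain of all clients. Step 3 prevents a rapidly alternating client from following a slowly alternating anchor, and a conservation identity excludes the opposite mismatch. That identity loses a factor proportional to $A$, which is why Step 2 must come first.

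## 5 Theoretical Analysis

**Complexity Conditions.** Throughout, $\varphi$ is a 3-CNF formula of length $\nu$, and $\log^*$ is the iterated logarithm. All reductions are deterministic, and their time bounds hold with durations written in unary.

**Assumption 1.** $\mathrm{NP}\not\subseteq\mathrm{DTIME}(\nu^{O(\log^*\nu)})$.

This holds if NP has no quasi-polynomial algorithms. That condition follows in turn from the exponential time hypothesis (ETH) of Impagliazzo & Paturi (2001).

**Throughput and Policy Regret.**

**Theorem 1 (Throughput gap under preemption).** *There is an absolute constant $\epsilon_0>0$ with the following property. In time $\nu^{O(\log^*\nu)}$, one can map $\varphi$ to a one-node workload of $H\ge\max\{\nu,2/\epsilon_0\}$ blocks, all with $v=1$ and $d\in\{1/2,1,2\}$, such that:*

*(a) If $\varphi$ is satisfiable, a native schedule verifies all blocks by time $H+1$, each with exposure-to-completion latency $1$.*

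*(b) If $\varphi$ is unsatisfiable, every preemptive schedule verifies at most $(1-\epsilon_0)H$ blocks by time $(1+\epsilon_0)H$.*

**Corollary 1 (No approximation scheme).** *Under Assumption 1, $J2\,|\,\mathrm{pmtn}\,|\,C_{\max}$ has no PTAS, even with operation lengths in $\{1,2,4\}$. The same holds for unit operations when consecutive operations of a job may use the same machine.*

**Corollary 2 (Linear policy regret).** *Fix $N=K_{\max}\ge1$. Under Assumption 1, every deterministic polynomial-time scheduler $\pi$, even a preemptive one, satisfies*

$$\mathrm{PReg}^\pi(H+1)\ge\epsilon_0\,\mu K_{\max}H\tag{3}$$

*on workloads with $H$ blocks per node, for arbitrarily large $H$. These workloads have $v=1$ and $d\in\{1/2,1,2\}$.*

On these workloads, SDPS and its statewise reference both admit every exposed head, so the statewise gap is zero. Thus the statewise guarantee cannot be extended to sublinear policy regret for the whole pipeline, by SDPS or by any other efficient scheduler.

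**Nonpreemptive Pipelines.** We next allow verification times to vary.

**Theorem 2 (NP-hardness).** *For some absolute constant $\epsilon_1>0$, it is NP-hard to approximate the nonpreemptive makespan of one-node workloads within $1+\epsilon_1$. In particular, $J2\,\|\,C_{\max}$ has no PTAS unless $\mathrm P=\mathrm{NP}$.*

**Theorem 3 (Almost full overlap versus almost none).** *For every fixed $\epsilon>0$, one can map $\varphi$ in time $\nu^{O(\log^*\nu)}$ to a one-node workload with total processing time $W$ such that:*

*(a) If $\varphi$ is satisfiable, a native schedule has makespan at most $(1/2+\epsilon)W$.*

*(b) If $\varphi$ is unsatisfiable, every nonpreemptive schedule has makespan at least $(1-\epsilon)W$.*

The matching upper bound is folklore. Let $K_{\max}=1$, let $N$ be arbitrary, and suppose that no device idles while it has work. Until the last node finishes, either its drafter or the verifier is busy. The makespan is therefore at most the sum of two device loads, and hence at most twice the optimum. This covers SDPS with non-idling drafters.

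The reductions also constrain superpolynomial algorithms. If NP has no quasi-polynomial algorithms, neither the gap of Theorem 1 nor that of Theorem 3 can be decided in quasi-polynomial time. Under ETH, neither can be decided in time $2^{\ell^{\,o(1/\log^*\ell)}}$ on inputs of length $\ell$, since that would solve 3-SAT in time $2^{\nu^{o(1)}}$.

## 6 Conclusion

Under Assumption 1, near-optimal scheduling of draft–verify pipelines is intractable even with full knowledge, constant verification time and free preemption. This resolves the existence of a PTAS for the preemptive two-machine job shop. Global guarantees for serving systems must therefore accept an approximation factor or restrict the workload. The exact preemptive threshold remains open, as does the question of whether Theorems 1 and 3 admit polynomial-time reductions.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the proofs, and Appendix D discusses their scope. The external hardness results used are those of Feige, Håstad and Raz, stated in Appendices A.2 and C.1.

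# APPENDIX

## A DETAILED PROOF OF THEOREM 1

### A.1 Setting and Notation

A *substitution* $\psi$ replaces each letter $a$ by a word $\psi(a)$, where all these words have a common length. The image of one occurrence of $a$ is a *segment* with *parent* $a$. We use four elementary properties.

- **(P1)** Substitution preserves balance, and $\mathrm{pair}(\psi I)\ge\mathrm{pair}(I)$. Indeed, the segments of paired letters can be paired position by position.
- **(P2)** An execution of $\psi I$, sped up by the segment length, is an execution of $I$. Hence the running anchor and client have equal parents for time at most $\mathrm{val}(I)\,|\psi I|/2$.
- **(P3)** Cut time whenever some word completes a segment. This gives at most $|I|$ *windows*. Within a window, each unfinished word has a fixed *current* segment, namely its first incomplete one.
- **(P4)** Suppose that a word has period $q$, and the same fraction $\rho$ of each period is marked. A contiguous piece of length $z$ then contains marked length at most $\rho q\lceil z/q\rceil\le\rho(z+q)$.

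In a balanced system with anchor length $T$, the anchor and the clients both run for total time $T$. Their unmatched running times are therefore equal.

**Roadmap.** Step 1 creates a gap over a large alphabet. Step 2 makes the alphabet constant, and Step 3 makes it binary. Step 4 realizes binary words as requests. Step 5 assembles the theorem and its corollaries.

### A.2 Step 1: A Gap over a Large Alphabet

We use the following result of Feige (1998). For some constant $\eta_0>0$, a polynomial-time reduction maps $\varphi$ to a formula in which each clause contains three distinct variables and each variable occurs in five clauses. If $\varphi$ is satisfiable, so is the new formula. Otherwise, every assignment falsifies at least an $\eta_0$ fraction of its clauses.

**Lemma 1.** *Let $\delta_0=\eta_0/42$. In polynomial time, one can map $\varphi$ to a balanced system $I$ that is perfect if $\varphi$ is satisfiable, and has $\mathrm{val}(I)\le1-\delta_0$ otherwise.*

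*Proof.* Let the new formula have $m$ clauses and $r=3m/5$ variables. Use letters $c_1,\dots,c_m,y_1,\dots,y_r$ and the anchor

$$\big(c_1^2\cdots c_m^2\;y_1\cdots y_r\big)\big(c_1^3\cdots c_m^3\;y_1\cdots y_r\big).$$

Each of the two literals of variable $i$ has a client. It lists the letters of the clauses containing that literal, in increasing order, followed by $y_i$. Each clause $j$ also has two clients consisting of the single letter $c_j$. The system is balanced, and the anchor has length $5m+2r\le7m$.

*Completeness.* Given a satisfying assignment, pair the clients of false literals into the first bracket and those of true literals into the second. Each clause has at most two false literals and at most three true ones, so there is room. The single-letter clients fill the two remaining copies of each $c_j$.

*Soundness.* Consider an execution with unmatched time $\Delta$ on each side. Call variable $i$ *decided* if the anchor's first copy of $y_i$ is matched for positive time. In that case, choose a literal whose client matches it, and make that literal false. At most $\Delta$ variables are undecided; assign them arbitrarily.

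The client of a chosen literal finishes all its clause letters before the anchor leaves the first bracket. So if a clause consists of three chosen literals, three client letters can be matched only with two anchor letters. This causes at least one unit of unmatched client time, and there are at most $\Delta$ such clauses.

Every other falsified clause contains an undecided variable. Thus at most $6\Delta$ clauses are falsified. If $\varphi$ is unsatisfiable, then $\Delta\ge\eta_0m/6=7m\delta_0$. □

### A.3 Step 2: Alphabet Compression

**Lemma 2.** *For all $k\ge1$ and $\eta>0$, there is a constant $A_0$ with the following property. In time $|I|^{O(\log^*|I|)}$, any system $I$ with $k$ anchors can be transformed by substitutions into a system $I'$ over at most $A_0$ letters with*

$$\mathrm{val}(I')\le\mathrm{val}(I)+\eta.$$

*In polynomial time, the same inequality can be achieved with $O(\log|I|)$ letters.*

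*Proof. One round.* Suppose that $A$ letters occur. Put $d=\lceil\log_2A\rceil$ and choose a prime $p\in[d^2,2d^2]$. Assign to the letters distinct polynomials $f_a$ over $\mathbb F_p$ of degree below $d$, which is possible because $p^d\ge A$. Define words over $\mathbb F_p^2$ by

$$u_a=(0,f_a(0))\,(1,f_a(1))\cdots(p-1,f_a(p-1)),\qquad\psi(a)=u_a^{\,n}.$$

The letters of $u_a$ are distinct. For $a\ne b$, the words $u_a$ and $u_b$ share fewer than $d\le p/d$ letters.

Fix an execution of $\psi I$, a window from (P3), and a client with current parent $a$. Mark each letter of $u_a$ that occurs in $u_b$ for some current anchor parent $b\ne a$. The marked fraction is at most $k/d$, and a match between unequal parents can occur only on a marked letter.

If the client runs for time $z$ in the window, (P4) bounds the duration of these matches by $(k/d)(z+p)$. Summing over $n$ clients and at most $|I|$ windows gives at most

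$$\frac kd\big(|\psi I|+np|I|\big)=\frac{2k}{d}\,|\psi I|.$$

Matches between equal parents are bounded by (P2). Therefore

$$\mathrm{val}(\psi I)\le\mathrm{val}(I)+4k/d,\tag{A.1}$$

and the new alphabet has at most $p^2\le4d^4$ letters.

*Iteration.* Let $A_0=2^{\max\{64,\lceil8k/\eta\rceil\}}$, and repeat the round while $A>A_0$. The next value of $d$ is at most $\lceil2+4\log_2d\rceil\le d/2$. The losses in (A.1) therefore sum to at most twice the last one, which gives a total of at most $8k/\log_2A_0\le\eta$.

There are $O(\log^*|I|)$ rounds. The number $n$ of clients never changes, so each round multiplies the size by a factor $np$ that is polynomial in the *original* size. This proves the first claim.

Stopping after at most two rounds takes polynomial time and leaves at most $\max\{A_0,O((\log\log|I|)^4)\}$ letters. This proves the second. □

### A.4 Step 3: Two Letters

**Lemma 3.** *Let $I$ be balanced over $\{1,\dots,A\}$, with $\mathrm{val}(I)\le1-\delta$. Put $B=\lceil4(A+1)n/\delta\rceil$ and*

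$$\psi(a)=\big(0^{B^a}1^{B^a}\big)^{B^{A-a}}.$$

*Then $\mathrm{val}(\psi I)\le1-\delta/(4(A+1))$.*

*Proof.* All segments have length $2B^A$. Let $T$ be the new anchor length, and consider an execution with matched time $T-\Delta$. Write $a$ for the running client's parent and $b$ for the running anchor's parent. Let $D_<$ and $D_>$ be the matched times with $a<b$ and $a>b$, respectively.

*Clients that alternate too quickly.* Fix an anchor run $0^{B^b}$ or $1^{B^b}$. Between the start and the completion of this run, each client processes a contiguous piece of its word.

The part of this piece with parents below $b$ consists of whole periods $0^{B^a}1^{B^a}$ and at most two partial periods. A whole period contains both bits equally often. In a partial period, the two amounts differ by at most $B^{b-1}$. On this part, the client's time on the anchor's bit thus exceeds its time on the opposite bit by at most $2B^{b-1}$.

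Time on the opposite bit is unmatched. Summing over clients and runs gives

$$D_<\le\Delta+2nT/B.\tag{A.2}$$

*Clients that alternate too slowly.* Since $I$ is balanced, the integral of $a$ over client running time equals the integral of $b$ over anchor running time. Hence

$$D_>-AD_<\le\int_{\text{matched}}(a-b)=\int_{\text{unmatched anchor}}b\;-\int_{\text{unmatched client}}a\;\le A\Delta.\tag{A.3}$$

*Conclusion.* By (P2), $T-\Delta-D_<-D_>\le(1-\delta)T$. Applying (A.3) and then (A.2),

$$\delta T\le(A+1)(\Delta+D_<)\le2(A+1)\Big(\Delta+\frac{nT}{B}\Big)\le2(A+1)\Delta+\frac{\delta T}{2}.$$

Rearranging proves the claim. □

### A.5 Step 4: Realization with Unit Verification Time

Let $I$ be a balanced binary system. Write its anchor as $w_1\cdots w_T$, assume that $w_1=0$, and let $T_1$ be the number of ones in it. For an integer $R\ge1$, construct the following requests on one node, with $v=1$ throughout.

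| Request | Blocks | Drafting time |
|---|---|---|
| Anchor | $R$ for each letter $w_t$ | $1+w_t$ |
| One per client | $R$ for each letter $x$ | $1-x/2$ |
| Filler | $RT_1$ in total | $1/2$ |

Put $H=R(2T+T_1)$. By balance, the number of blocks, the drafter's load and the verifier's load all equal $H$. The anchor request's total processing time also equals $H$.

**Lemma 4.** *(a) If $I$ is perfect, a native schedule finishes at time $H+1$, with every exposure-to-completion latency equal to $1$.*

*(b) If $\mathrm{val}(I)\le1-\delta$ and $R\ge12(n+1)/\delta$, every preemptive schedule has makespan at least $(1+\delta/108)H$.*

*Proof of (a).* Fix a perfect pairing. Give the $r$-th block of anchor letter $t$ a *companion group*. This group consists of the $r$-th block of the paired client letter, followed by the next filler block if $w_t=1$. Each group has total drafting time $1$, and its total verification time equals the drafting time of its anchor block.

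Number the anchor blocks and their groups $1,\dots,RT$. Draft group 1 during $[0,1]$. Then, for $j=1,\dots,RT$, perform two phases:

1. Verify group $j$ while drafting anchor block $j$.
2. Verify anchor block $j$ while drafting group $j+1$, if it exists.

The pairing respects each client's order, and a group contains at most one block of each request. The schedule is therefore feasible.

Since $w_1=0$, the first upload occurs at time 1. From then on, the verifier works continuously and in upload order. So the schedule is native, it ends at $H+1$, and each block starts verification as soon as it is exposed.

*Proof of (b).* Consider a preemptive schedule with makespan $H+\Delta$. Let $\tau_t$ be the time at which the last block of anchor letter $t$ is verified. Put $\tau_0=0$ and $J_t=(\tau_{t-1},\tau_t]$.

Let $s_t$ be the time in $J_t$ during which the anchor is *stalled*, meaning that it runs on neither device. Then $|J_t|=R(2+w_t)+s_t$. Let $p_t$ and $q_t$ be the idle times of the drafter and the verifier in $J_t$. Each of the sequences $(s_t)$, $(p_t)$ and $(q_t)$ sums to at most $\Delta$. Setting $e_t=s_t+p_t+q_t+n+1$, we obtain

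$$\sum_te_t\le3\Delta+(n+1)T.\tag{A.4}$$

*Step 4a: load equations.* Let $a_t$, $b_t$ and $f_t$ count the client 0-blocks, client 1-blocks and filler blocks whose verification ends in $J_t$.

For each non-anchor request, at most one counted block starts before $J_t$, and at most one uncounted block receives work in $J_t$. These two errors have opposite signs. On either device, the request's work in $J_t$ thus differs from that of its counted blocks by at most 1.

In $J_t$, the anchor uses the verifier for time $R$ and the drafter for time $R(1+w_t)$. Accounting for the length of $J_t$ on each device gives

$$\big|a_t+b_t+f_t-R(1+w_t)\big|\le e_t,\qquad\big|a_t+\tfrac12(b_t+f_t)-R\big|\le e_t.$$

Consequently,

$$a_t\ge R(1-w_t)-3e_t,\qquad b_t+f_t\ge2Rw_t-4e_t.\tag{A.5}$$

*Step 4b: the filler cannot replace the clients.* Split $J_t$ into $2R$ subintervals at the completions of anchor operations. Consider one in which the anchor is stalled for time $s$.

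If the anchor's operation there is a verification, the filler receives at most $s$ verification time.

If it is a draft, the filler receives at most $s$ drafting time. For $h$ different filler blocks to receive verification in the subinterval, $h-1$ entire filler drafts must lie inside it. Hence $h\le1+2s$, and the filler receives at most $1+2s$ verification time.

In total, the filler receives at most $R+2s_t$ verification time in $J_t$. Therefore $f_t\le R+2s_t+1\le R+2e_t$. Let $c_t=a_t$ if $w_t=0$, and $c_t=b_t$ if $w_t=1$. In both cases, (A.5) gives

$$c_t\ge R-6e_t.\tag{A.6}$$

*Step 4c: decoding an execution of $I$.* For $t=1,\dots,T$, take the client words one after another. Advance each by $1/R$ for every block of its request whose verification ends in $J_t$. Whenever the running client letter equals $w_t$, run anchor letter $t$ alongside it, until that anchor letter is complete. Finish the anchor letter alone if necessary before passing to $t+1$. At the end, finish all clients.

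By (A.4) and (A.6), the matched time is

$$\sum_t\min\{1,c_t/R\}\ge T-\frac{18\Delta+6(n+1)T}{R}\ge T-\frac{18\Delta}{R}-\frac{\delta T}{2}.$$

It is also at most $(1-\delta)T$. Hence $\Delta\ge\delta RT/36\ge\delta H/108$, using $H\le3RT$. □

### A.6 Step 5: Conclusion

**Proof of Theorem 1.** Apply Lemma 1. Then apply Lemma 2 with $k=1$ and $\eta=\delta_0/2$, followed by the substitution of Lemma 3 with $A=A_0$ and $\delta=\delta_0/2$. The result is a balanced binary system whose anchor starts with 0. If $\varphi$ is satisfiable, it is perfect by (P1). Otherwise its value is at most $1-\delta_1$, where

$$\delta_1=\frac{\delta_0}{8(A_0+1)}.$$

Put $\epsilon_0=\delta_1/540$, and apply Step 4 with $R=\lceil\max\{12(n+1)/\delta_1,\ \nu,\ 2/\epsilon_0\}\rceil$. Since $n$ is polynomial in $\nu$ and $A_0$ is constant, Steps 3 and 4 multiply the size by a polynomial in $\nu$. The total time is $\nu^{O(\log^*\nu)}$.

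Part (a) is Lemma 4(a). For part (b), Lemma 4(b) shows that every preemptive schedule has makespan at least $(1+5\epsilon_0)H$. Suppose that more than $(1-\epsilon_0)H$ blocks were verified by time $(1+\epsilon_0)H$. The remaining blocks could then be finished one by one, in at most three time units each. This would give makespan below $(1+4\epsilon_0)H$, a contradiction. ■

**Proof of Corollary 1.** The optimal makespan is at most $(1+\epsilon_0/2)H$ in case (a), and exceeds $(1+\epsilon_0)H$ in case (b). A PTAS would distinguish the two. Doubling all durations gives lengths in $\{1,2,4\}$.

Now split these operations into unit operations. The doubled schedule of Lemma 4(a) has integer start times and remains feasible. Conversely, every schedule of the unit operations is a preemptive schedule of the unsplit ones. So the gap persists. ■

**Proof of Corollary 2.** Give each of the $K_{\max}$ nodes a copy of the workload from Theorem 1. If $\varphi$ is satisfiable, identical copies of the schedule in part (a) form a native schedule. It verifies $K_{\max}H$ blocks by time $H+1$.

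If $\varphi$ is unsatisfiable, part (b) applies at each node, because a node uses at most one channel at a time. At most $(1-\epsilon_0)K_{\max}H$ blocks can then be verified by time $H+1$.

Suppose that the regret of $\pi$ were below the bound in (3) on all these workloads with sufficiently large $H$. For long formulas, $\pi$ would then verify more than $(1-\epsilon_0)K_{\max}H$ blocks exactly when $\varphi$ is satisfiable. This contradicts Assumption 1. ■

## B PROOF OF THEOREM 2

Nonpreemptive schedules on one node have an additional property.

- **(P5)** An operation overlaps in time with at most one operation of any other request.

Indeed, two overlapping operations of another request would both use the other device. Between them, that request needs the occupied device for positive time.

**Construction.** Put $\delta=\delta_0/2$. Lemma 1 and the polynomial-time part of Lemma 2 give a balanced system $I$ over $\{1,\dots,A\}$ with $A=O(\log\nu)$. It is perfect if $\varphi$ is satisfiable, and has value at most $1-\delta$ otherwise. Let $T$ be its anchor length. Put $\Lambda=4^A$ and $R=\max\{\nu,\lceil4n/\delta\rceil\}$.

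Replace letter $a$ by $R$ repetitions of the following list of durations:

$$\underbrace{2^a,\dots,2^a}_{\text{low, with sum }\Lambda},\ \underbrace{2^{2A+1-a},\dots,2^{2A+1-a}}_{\text{high, with sum }\Lambda}.$$

Every high duration exceeds every low duration. In a client, each duration $p$ becomes a block with $d=v=p$. The anchor's list $p_1,\dots,p_r$ becomes the operation sequence

$$1,\ p_1,p_1,\ p_2,p_2,\ \dots,\ p_r,p_r,\ 1,$$

which starts with a draft and alternates between the devices. The anchor is *active* while it runs an operation other than its first or last.

Each letter accounts for $R$ periods of processing time $4\Lambda$. The anchor's active time and the total client work both equal $Z=4\Lambda RT$. The construction has polynomial size.

**Completeness.** Follow a perfect pairing. For each duration $p$, the client drafts while the anchor is verified, and then the client is verified while the anchor drafts. The makespan is $Z+2$.

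**Soundness.** Let $\varphi$ be unsatisfiable, and consider a nonpreemptive schedule with makespan $Z+\Delta$. Call client work *bad* if, at the time it is performed,

1. the anchor is inactive; or
2. the anchor is active on a shorter operation; or
3. the client's operation is low and the anchor's is high.

The anchor is inactive for time $\Delta$, so work of type 1 totals at most $2\Delta$.

By (P5), a client operation containing work of type 2 overlaps just one anchor operation, which is at most half as long. The rest of that client operation has type 1. Thus type 2 also totals at most $2\Delta$.

High client work totals $Z/2$. Outside types 1 and 2, it runs alongside high anchor operations, which also total $Z/2$. At most one client runs while the anchor is active, so at most $4\Delta$ is left for type 3. Bad work therefore totals at most $8\Delta$. Call all other client work *good*.

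Cut time at the completions of the $2T$ encoded letters. Consider a window in which a client's current letter $a$ differs from the anchor's current letter $b$.

- If $a<b$, the client's high operations are longer than all operations of the anchor's current letter. All its high work is bad.
- If $a>b$, the client's low operations are longer than the anchor's low operations. All its low work is bad.

In either case, good work is confined to one half of each period. By (P4), the client's good work in the window is at most its bad work plus $4\Lambda$. Summing over clients and windows, good work on unequal letters totals at most $8\Delta+8\Lambda nT$. Good work on equal letters is therefore at least

$$Z-16\Delta-8\Lambda nT=Z-16\Delta-2nZ/R\ge Z-16\Delta-\delta Z/2.$$

Two clients can run together only while the anchor is inactive. Run them one after the other in those intervals, and then speed up time by $4\Lambda R$. This yields an execution of $I$ in which good work on equal letters is matched. That work is therefore at most $(1-\delta)Z$, and so $\Delta\ge\delta Z/32$.

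It is thus NP-hard to distinguish makespan at most $Z+2$ from makespan at least $(1+\delta/32)Z$. Since $Z\ge\nu$, the theorem follows with $\epsilon_1=\delta/64$. ■

## C PROOF OF THEOREM 3

**Roadmap.** Step 1 constructs a labeling problem whose good solutions remain good under a common translation. Step 2 converts it into a word system with several anchors and an almost maximal gap. Step 3 compresses the alphabet and builds the workload.

### C.1 Step 1: A Labeling Problem with Translation Symmetry

We use two published results.

- **Håstad (2001).** For each $\eta>0$, a polynomial-time reduction maps $\varphi$ to a list of equations $z_i+z_j+z_l=b$ over $\mathbb F_2$. If $\varphi$ is satisfiable, some assignment satisfies at least a $1-\eta$ fraction of them. Otherwise, none satisfies more than a $1/2+\eta$ fraction.
- **Raz (1998).** If a two-prover one-round game has value at most $c<1$, its $r$-fold parallel repetition has value at most $\lambda^r$. Here $\lambda<1$ depends only on $c$ and the sizes of the answer sets.

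**Lemma 5.** *For every $\sigma>0$, there are constants $D,Q$ and a polynomial-time map from $\varphi$ to a simple bipartite graph $(U,V,E)$ without isolated vertices, together with maps $\pi_e:\mathbb F_2^D\to\{0,\dots,Q-1\}$, such that:*

*(a) If $\varphi$ is satisfiable, there are labels $h_u\in\mathbb F_2^D$ and a set $E_0$ of at least $(1-\sigma)|E|$ edges with the following property. For each $g\in\mathbb F_2^D$ and $v\in V$, the value $\pi_e(h_u+g)$ is the same for all $e=(u,v)\in E_0$.*

*(b) If $\varphi$ is unsatisfiable, every labeling $(g_u)_{u\in U}$ satisfies*

$$\sum_{v\in V}\max_s\big|\{e=(u,v)\in E:\pi_e(g_u)=s\}\big|\le\sigma|E|.$$

*Proof.* Start from Håstad's equations with $\eta\le1/6$. Make three copies $z_{1,i},z_{2,i},z_{3,i}$ of each variable. Replace each equation by $z_{1,i}+z_{2,j}+z_{3,l}=b$ and the two equations obtained by cyclically shifting $(i,j,l)$.

If all three hold, then the assignment $z_i=z_{1,i}+z_{2,i}+z_{3,i}$ satisfies the original equation. So in the unsatisfiable case, every assignment violates at least $1/9$ of the new equations.

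Join each new equation to its three variables. A label $(\alpha,\beta)\in\mathbb F_2^2$ of an equation projects to $\alpha$, $\beta$ and $\alpha+\beta+b$ on its three edges. Consider the game that picks a uniform edge and compares this projection with the variable's value. In the unsatisfiable case, its value is at most $26/27$.

Choose $r$ so that the $r$-fold repetition has value at most $\sigma$. This choice does not depend on $\eta$. The repeated game gives the graph and maps, with $D=2r$ and $Q=2^r$, and proves (b).

For (a), take $\eta\le\sigma/r$, and give all three copies of each variable its value in a good assignment. In each coordinate, let $h_u$ list the values of the equation's first two variables. Let $E_0$ contain the edges whose $r$ equations are all satisfied. Then $|E_0|\ge(1-r\eta)|E|$.

Adding $(g_1,g_2)$ to the label of a satisfied equation changes its projections by $g_1$, $g_2$ and $g_1+g_2$. The change depends only on the copy index of the variable, so agreement at each $v$ is preserved. □

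### C.2 Step 2: Several Anchors

**Lemma 6.** *For every fixed $k\ge3$, one can map $\varphi$ in polynomial time to a system $I$ with $k$ anchors. If $\varphi$ is satisfiable, then $\mathrm{pair}(I)\ge1-3/k$. Otherwise, $\mathrm{val}(I)\le6/k$.*

In the construction, the anchors' positions act as $k$ points in a plane, and a client asks for points on a line of a specified slope. The anchors can follow any one line, but they can meet few lines more than once.

*Proof. Construction.* Apply Lemma 5 with $\sigma=k^{-3}$. Fix an order on $V$, and an order on each set $E(v)$ of edges at $v$. Put

$$n=|U|,\quad M=kD,\quad P=k^2Q,\quad R=k^2n,\quad S=k^3n.$$

The letters are triples $(e,i,p)$ with $e\in E$, $1\le i\le k$ and $1\le p\le P+kQ$. With products denoting concatenation, define anchor cells and client cells by

$$\alpha_i(v,p)=\Big(\prod_{e\in E(v)}(e,i,p)\Big)^R,\qquad\beta(e,s,p)=\Big(\prod_{i=1}^k(e,i,p+is)\Big)^R.$$

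Anchor $i$ consists of $SM^D$ copies of the *sweep*

$$\prod_{v\in V}\ \prod_{p=1}^{P+kQ}\alpha_i(v,p).$$

Client $u\in U$ consists of *epochs* indexed by $t\in\{0,\dots,M-1\}^D$, in lexicographic order. Epoch $t$ has label $g=t\bmod2$ and consists of $S$ copies of the sweep

$$\prod_{e=(u,v)\in E}\ \prod_{p=1}^{P}\beta(e,\pi_e(g),p),$$

where the edges are ordered by $v$. The clients have total length $X=M^DS|E|PkR$, and the anchors have total length $(1+1/k)X$. Both are polynomial in $\nu$.

*Completeness.* Let $t$ run through $\{0,\dots,M-2\}^D$ in lexicographic order. At stage $t$, each anchor uses $S$ new sweeps. Client $u$ uses its epoch $t+h_u$, where $h_u$ is read as an integer vector. These epochs increase with $t$, and their labels are $h_u+(t\bmod2)$. By Lemma 5(a), all edges of $E_0\cap E(v)$ have a common projected value $s_v$ during the stage.

Iterate over the following, from outermost to innermost: the $S$ sweeps, the vertices $v$, the values $p=1,\dots,P$, the $R$ repetitions within a cell, the edges $e\in E_0\cap E(v)$, and $i=1,\dots,k$. At each step, pair the letter $(e,i,p+is_v)$ of $\beta(e,s_v,p)$ with the same letter of $\alpha_i(v,p+is_v)$, in the current sweep and repetition.

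Positions increase in every word. The number of pairs is at least $(1-1/M)^D(1-\sigma)X\ge(1-2/k)X$. Since $|I|=(2+1/k)X$, we get $\mathrm{pair}(I)\ge1-3/k$.

*Soundness.* Fix an execution and cut time at all cell completions. Each cell has length at least $R$, so there are at most $|I|/R$ windows.

In a window, a client with current cell $\beta(e,s,p)$, where $e=(u,v)$, *meets* anchor $i$ if that anchor's current cell is $\alpha_i(v,p+is)$. The client can match only anchors that it meets, and each of them on one letter per period.

First consider clients that meet at most one anchor. By (P4), such a client running for time $z$ in a window is matched for time at most $z/k+1$. Their total matched time is at most

$$X/k+n|I|/R\le|I|/k.\tag{C.1}$$

Next suppose that a client meets anchors $i\ne j$, whose current cells have indices $p_i$ and $p_j$. Then $s=(p_i-p_j)/(i-j)$. So in each window, all such clients have $s$ in a common set of at most $k^2/2$ values.

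Let $g_u$ be the label of client $u$'s current epoch; a finished client keeps its last label. Put

$$\theta_v=\max_s\frac{|\{e=(u,v)\in E:\pi_e(g_u)=s\}|}{|E(v)|}.$$

An anchor cell at $v$ has period $|E(v)|\le n$. At most a $\min\{1,k^2\theta_v/2\}$ fraction of each period can match clients of this second kind. If the anchor runs for time $z$ in the window, (P4) bounds these matches by $k^2\theta_vz/2+n$.

An anchor sweep spends a fraction $|E(v)|/|E|$ of its running time at $v$. If no label changes during the sweep, Lemma 5(b) bounds the average of $\theta_v$ over it by $\sigma$. Labels change at most $nM^D$ times. Hence at most a fraction $n/S$ of each anchor's sweeps contain a change, and on those we use $\theta_v\le1$. Matches of the second kind thus total at most

$$\frac{k^2}{2}\Big(\sigma+\frac nS\Big)|I|+\frac{kn|I|}{R}=\frac{2|I|}{k}.\tag{C.2}$$

Adding (C.1) and (C.2) gives $\mathrm{val}(I)\le6/k$. □

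### C.3 Step 3: Realization and Conclusion

Take an integer $k\ge\max\{3,6/\epsilon\}$. Apply Lemma 6, and then Lemma 2 with $\eta=1/k$. This gives a system $I$ over $\{1,\dots,A\}$, with $A$ constant. It has $\mathrm{pair}(I)\ge1-3/k$ if $\varphi$ is satisfiable, and $\mathrm{val}(I)\le7/k$ otherwise.

Put $B=k(n+k)$. Turn each word into a request by replacing letter $a$ with $B^{A-a}$ blocks. Client blocks have $(d,v)=(B^a,1)$, and anchor blocks have $(d,v)=(1,B^a)$. This multiplies the size by a polynomial in $\nu$.

Call the unit operations *short* and the others *long*. Long work totals $Z=B^A|I|$, and short work totals at most $Z/B\le Z/k$. Hence $(1-1/k)W\le Z\le W$.

**Completeness.** Follow a longest pairing, running the blocks of unpaired letters alone when their turn comes. For paired letters, process the blocks in pairs. First draft the anchor block. Then verify it while drafting the client block. Finally, verify the client block.

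Every block is verified immediately upon upload, so the schedule is native. Each pair of letters saves $B^A$ time compared with serial execution. The makespan is at most

$$W-(1-3/k)Z/2\le(1/2+2/k)W.$$

**Soundness.** In a nonpreemptive schedule, the time during which both devices are busy has three parts.

1. Time involving a short operation is at most $Z/k$.
2. Long anchor operations use the verifier, and long client operations use the drafter. Sped up by $B^A$, they form an execution of $I$. Long operations of equal length therefore overlap for time at most $\mathrm{val}(I)Z/2\le3.5Z/k$.
3. Charge each overlap between long operations of different lengths to the longer one. By (P5), an operation of length $p$ is charged by at most $n+k$ operations, each of length at most $p/B$. These overlaps total at most $(n+k)Z/B=Z/k$.

Both devices are thus busy for time at most $6W/k$, and the makespan is at least $(1-6/k)W\ge(1-\epsilon)W$. ■

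## D DISCUSSION OF THE ASSUMPTIONS

**Which decision is hard.** The comparator in (1) chooses the order in which each node drafts for its eligible requests. Through the FIFO queue, this also determines that node's verification order. SDPS leaves this choice unspecified, and Corollary 2 applies to every polynomial-time way of making it. The results do not address admission alone, against a comparator confined to a prescribed drafting order.

**Which workloads are hard.** The constructions use many requests on a node, at least one long request, and adversarially chosen durations. They make no claim about independent random drafting times. The durations in Theorem 1 lie within a factor of four, whereas Theorems 2 and 3 use polynomially large ratios. The constants $\epsilon_0$ and $\epsilon_1$ are very small and have not been optimized.
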